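# ON THE CHOICE OF SUBGRADIENT IN AN EXPLICIT ITERATIVE SCHEME FOR EQUILIBRIUM PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract:** The subgradient extragradient method builds a half-space from a subgradient of the bifunction. Its convergence proof needs this half-space to contain the solutions, but Muangchoo's strongly convergent scheme, as stated, allows any subgradient. We study the cost of this freedom for mixed variational inequalities with an $L$-Lipschitz operator and initial step $\chi_0$.

For convex composite minimization, with $\theta=\chi_0L\le 1/2$ and a regularity condition on the anchoring weights, the iterates stay asymptotically within $\frac{\theta}{2\sqrt{1-\theta}}\|p\|$ of the minimum-norm solution $p$. This constant is best possible when $\theta$ does not exceed the parameter $\mu$ of the step size rule. For piecewise linear costs the error vanishes below an explicit threshold. For $m$-strongly pseudomonotone problems with $2m\le L$, the critical initial step is $2m/L^2$. Finally, replacing the half-space by a linear term gives strong convergence for general pseudomonotone Lipschitz-type problems, provided the subgradient is accurate to a stated tolerance.

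## 1. Introduction

Let $\mathbb K$ be a non-empty closed convex subset of a real Hilbert space $\mathbb E$, and let $f:\mathbb E\times\mathbb E\to\mathbb R$ vanish on the diagonal. The *equilibrium problem* [1, 2] is:

$$\text{Find } x^*\in\mathbb K \text{ such that } f(x^*,y)\ge0,\ \forall y\in\mathbb K. \tag{EP}$$

We assume that its solution set $\Sigma$ is non-empty. In all our results $\Sigma$ is closed and convex, and $p$ denotes its element of minimum norm. The usual conditions on $f$ are the following.

(h1) For $x,y\in\mathbb K$, $f(x,y)\ge0$ implies $f(y,x)\le0$.

(h2) There is $L>0$ such that (see [3])
$$f(x,z)-f(x,y)-f(y,z)\le \tfrac L2\big(\|x-y\|^2+\|y-z\|^2\big),\quad \forall x,y,z\in\mathbb E.$$

(h3) For $y\in\mathbb K$, $f(\cdot,y)$ is sequentially weakly upper semicontinuous on $\mathbb K$.

(h4) For $x\in\mathbb E$, $f(x,\cdot)$ is convex and continuous on $\mathbb E$.

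We impose (h2) on all of $\mathbb E$ because the iterates may leave $\mathbb K$. The basic nonsmooth examples are mixed variational inequalities and convex composite minimization:

(M) $f(x,y)=\langle Fx,y-x\rangle+g(y)-g(x)$, where $F:\mathbb E\to\mathbb E$ is $L$-Lipschitz and $g:\mathbb E\to\mathbb R$ is convex and continuous.

(C) Condition (M) holds with $F=\nabla h$ for a convex function $h$.

Condition (M) implies (h2) and (h4). Under (C), $\Sigma$ is the set of minimizers of $\Phi=h+g$ on $\mathbb K$.

Korpelevich's extragradient method [4] was carried over to (EP) in [5]. Censor et al. [6] replaced its second projection by a projection onto a half-space, and Hieu [7] extended this device to bifunctions. From a point $t_n$, one computes

$$\begin{cases}
y_n=\arg\min_{y\in\mathbb K}\{\chi_nf(t_n,y)+\frac12\|t_n-y\|^2\},\\
a_n=t_n-\chi_n\omega_n-y_n,\quad \omega_n\in\partial_2f(t_n,y_n),\\
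\mathbb E_n=\{z\in\mathbb E:\langle a_n,z-y_n\rangle\le0\},\\
x_{n+1}=\arg\min_{y\in\mathbb E_n}\{\chi_nf(y_n,y)+\frac12\|t_n-y\|^2\}.
\end{cases}\tag{1}$$

Muangchoo [9] combined (1) with inertia, a shrinkage toward the origin and an explicit step size rule of the kind in [8], to obtain strong convergence to $p$.

Call $\omega_n$ *compatible* if $a_n$ lies in the normal cone $N_{\mathbb K}(y_n)$. A compatible subgradient exists and gives $\mathbb K\subset\mathbb E_n$. Some formulations, such as [10], require it. The algorithm in [9] accepts any subgradient, although its proof uses $p\in\mathbb E_n$. The distinction matters because a compatible subgradient is a multiplier of the first subproblem, which an ordinary subgradient routine does not supply. Recent work on adaptive extragradient methods, such as [11, 12], treats single-valued operators, where there is no choice to make. We know of no analysis of (1) with incompatible subgradients.

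This suggests the question: *"What does the scheme of [9] compute when the subgradient is arbitrary?"*

Our answers are as follows.

(i) Under (C) and the step restriction (9) below, the scheme still minimizes $\Phi$, and its asymptotic distance from $p$ is at most
$$\kappa(\theta)\|p\|,\qquad \kappa(\theta):=\frac{\theta}{2\sqrt{1-\theta}},\quad \theta:=\chi_0L.$$
For $\theta\le\mu$ and nonincreasing weights, this constant cannot be lowered (Theorems 3.1 and 3.2). In particular, [9, Theorem 3.1] fails if the choice of $\omega_n$ is left free.

(ii) Under the same hypotheses, if the nonsmooth part of $g$ is piecewise linear, the scheme converges to $p$ once $\chi_0$ is below an explicit threshold (Corollary 4.1).

(iii) For $m$-strongly pseudomonotone problems of type (M) with $2m\le L$, the scheme converges if $\chi_0<2m/L^2$ and can fail for every larger $\chi_0$. For merely monotone problems it can fail for every $\chi_0$ (Theorem 3.3).

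(iv) The failures occur with subgradients arbitrarily close to compatible ones. Replacing the half-space by a linear term removes this instability under (h1)–(h4) (Theorem 3.4).

The number $2m/L^2$ is the known step bound for the plain projection method [13]. Our proof of (i) compares $x_{n+1}$ with the midpoint of the forward–backward point and Tseng's point [14]. It uses an energy of the kind familiar in Tikhonov regularization [15], and a subsequence argument in the spirit of Maingé [16].

## 2. Preliminaries

We write $N_C(x)=\{a:\langle a,v-x\rangle\le0,\ \forall v\in C\}$, and $\partial_2f(t,y)$ for the subdifferential of $f(t,\cdot)$ at $y$. Under (h1), (h3) and (h4), $\Sigma$ is closed and convex [5]. The point $p$ satisfies $\langle p,x-p\rangle\ge0$ for all $x\in\Sigma$.

**Lemma 2.1.** ([17]) *Let $\Psi:\mathbb E\to\mathbb R$ be convex and continuous, and let $y$ minimize $\Psi+\frac12\|t-\cdot\|^2$ on a closed convex set $C$. Then $t-y\in\partial\Psi(y)+N_C(y)$. In particular, $\Psi(v)-\Psi(y)\ge\langle t-y,v-y\rangle$ for all $v\in C$.*

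**Lemma 2.2.** ([17]) *Let $h$ be convex with $L$-Lipschitz gradient on $\mathbb E$. For all $t,y,v\in\mathbb E$:*

(i) $h(y)-h(v)\le\langle\nabla h(t),y-v\rangle+\frac L2\|t-y\|^2$.

(ii) $\|\nabla h(t)-\nabla h(y)\|^2\le L\langle\nabla h(t)-\nabla h(y),t-y\rangle$.

**Lemma 2.3.** ([18]) *Let $s_n\ge0$ satisfy $s_{n+1}\le(1-\beta_n)s_n+\beta_n\eta_n$ for large $n$, where $\beta_n\in(0,1)$, $\sum\beta_n=\infty$ and $\limsup\eta_n\le0$. Then $s_n\to0$.*

## 3. Main results

We first recall the method. We omit its stopping test $t_n=y_n$, which is never met in our counterexamples.

**Algorithm 1** ([9])

STEP 0: Fix $\alpha,\chi_0>0$, $\mu\in(0,1)$ and $x_{-1},x_0\in\mathbb K$. Fix $\beta_n\in(0,1)$ and $\epsilon_n>0$ with $\beta_n\to0$, $\sum\beta_n=\infty$ and $\epsilon_n/\beta_n\to0$.

STEP 1: Pick $\alpha_n\in[0,\alpha/2]$ with $\alpha_n\|x_n-x_{n-1}\|\le\epsilon_n$.

STEP 2: Put $t_n=(1-\beta_n)[x_n+\alpha_n(x_n-x_{n-1})]$.

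STEP 3: Compute $y_n$ from (1).

STEP 4: Pick any $\omega_n\in\partial_2f(t_n,y_n)$, and form $a_n$ and $\mathbb E_n$ as in (1).

STEP 5: Compute $x_{n+1}$ from (1).

STEP 6: Put $w_n=t_n-y_n$, $e_n=x_{n+1}-y_n$ and $\Delta_n=f(t_n,x_{n+1})-f(t_n,y_n)-f(y_n,x_{n+1})$. If $\Delta_n\le0$, keep $\chi_{n+1}=\chi_n$. Otherwise put
$$\chi_{n+1}=\min\Big\{\chi_n,\ \frac{\mu(\|w_n\|^2+\|e_n\|^2)}{2\Delta_n}\Big\}.$$

By (h2),
$$\min\{\chi_0,\mu/L\}\le\chi_{n+1}\le\chi_n. \tag{2}$$
The vector $t_n-p$ differs from $(1-\beta_n)(x_n-p)-\beta_np$ by at most $\epsilon_n$ in norm. Hence
$$\|t_n-p\|\le(1-\beta_n)\|x_n-p\|+\beta_n\|p\|+\epsilon_n, \tag{3}$$
$$\|t_n-p\|^2\le(1-\beta_n)\|x_n-p\|^2+2\beta_n\langle p,p-t_n\rangle+2\epsilon_n\|t_n-p\|. \tag{4}$$
Under (M) we put $d_n=\chi_n(Ft_n-Fy_n)$, so that $\chi_n\Delta_n=\langle d_n,e_n\rangle$.

**Lemma 3.1.** *Assume* (h4). *For every choice of $\omega_n$,*
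$$\chi_n[f(t_n,v)-f(t_n,y_n)]\ge\langle w_n,v-y_n\rangle,\quad\forall v\in\mathbb K\cup\mathbb E_n, \tag{5}$$
$$\|x_{n+1}-v\|^2\le\|t_n-v\|^2-\|w_n\|^2-\|e_n\|^2+2\chi_n\Delta_n+2\chi_nf(y_n,v),\quad\forall v\in\mathbb E_n. \tag{6}$$
*Under* (M) *we also have*
$$\chi_nf(y_n,v)\ge\langle w_n-d_n,v-y_n\rangle,\quad\forall v\in\mathbb K, \tag{7}$$
$$\|e_n\|^2\le\langle d_n,e_n\rangle,\quad\text{that is,}\quad\|e_n-\tfrac12d_n\|\le\tfrac12\|d_n\|. \tag{8}$$

*Proof.* For $v\in\mathbb K$, (5) follows from Lemma 2.1. For $v\in\mathbb E_n$, its left side is at least $\chi_n\langle\omega_n,v-y_n\rangle=\langle w_n-a_n,v-y_n\rangle\ge\langle w_n,v-y_n\rangle$.

For $v\in\mathbb E_n$, Lemma 2.1 gives $\chi_n[f(y_n,v)-f(y_n,x_{n+1})]\ge\langle t_n-x_{n+1},v-x_{n+1}\rangle$. Adding (5) at the point $x_{n+1}$ and expanding the inner products gives (6).

Under (M), (7) is a rearrangement of (5), and (8) is (6) with $v=y_n$. $\square$

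Thus $x_{n+1}$ lies in the ball whose diameter joins $y_n$ to Tseng's point $y_n+d_n$. The next theorem uses no other property of $\mathbb E_n$.

**Theorem 3.1.** *Assume* (C). *Suppose that $\theta=\chi_0L$ satisfies*
$$\theta\le\tfrac12\quad\text{and}\quad\theta^2(1+\gamma)\le1,\qquad\text{where }\gamma:=\limsup_{n\to\infty}\Big(\frac1{\beta_{n+1}}-\frac1{\beta_n}\Big). \tag{9}$$
*Then, for every choice of subgradients in Algorithm 1,*
$$\limsup_{n\to\infty}\|x_n-p\|\le\frac{\theta}{2\sqrt{1-\theta}}\,\|p\|.$$
*Moreover, $\Phi(y_n)-\Phi(p)=O(\beta_n)$, $x_n-t_n\to0$, $x_{n+1}-y_n\to0$, and every weak cluster point of $\{x_n\}$ lies in $\Sigma$.*

*Proof.* Put
$$k=\frac{\theta}{2-\theta},\qquad M=\frac{\theta^2}{2(1-\theta)(2-\theta)},\qquad\kappa=\kappa(\theta).$$
Then $1/(1-k^2)=1+\kappa^2$ and $M\le\frac23\theta^2$. Define
$$G_n=\chi_n[\Phi(y_n)-\Phi(p)]\ge0,\qquad A_n=2G_n+\frac{1-\theta}{\theta^2}\|d_n\|^2,\qquad z_n=y_n+\tfrac12d_n.$$
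For $v\in\mathbb K$ we have
$$\chi_n[\Phi(y_n)-\Phi(v)]\le\langle w_n-d_n,y_n-v\rangle, \tag{10}$$
$$\chi_n[\Phi(y_n)-\Phi(v)]\le\langle w_n,y_n-v\rangle+\tfrac\theta2\|w_n\|^2. \tag{11}$$
Here (10) follows from (7) and the convexity of $h$, and (11) from (5) and Lemma 2.2(i). Lemma 2.2(ii) gives $\|d_n\|^2\le\theta\langle d_n,w_n\rangle$, whence
$$\|\theta w_n-d_n\|^2\le\theta^2\|w_n\|^2-\|d_n\|^2. \tag{12}$$
The rest of the proof has four parts.

**Part 1: The midpoint is no farther from $p$ than $t_n$.** Adding (10) and (11) with $v=p$, we obtain
$$\begin{aligned}
\|z_n-p\|^2-\|t_n-p\|^2&=\tfrac14\|d_n\|^2-\|w_n\|^2-\langle2w_n-d_n,y_n-p\rangle\\
&\le\tfrac14\|d_n\|^2-(1-\tfrac\theta2)\|w_n\|^2-2G_n.
\end{aligned}$$
Since $\|d_n\|\le\theta\|w_n\|$ and $1-\frac\theta2-\frac{\theta^2}4\ge1-\theta$, this yields
$$\|z_n-p\|^2\le\|t_n-p\|^2-A_n. \tag{13}$$

**Part 2: The change in $A_n$.** Write $w=w_{n+1}$, $d=d_{n+1}$ and $j=t_{n+1}-y_n$, so that $y_{n+1}-y_n=j-w$. Use $\chi_{n+1}\le\chi_n$, then (10) at index $n+1$ with $v=y_n$, and then Young's inequality:
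$$\begin{aligned}
2(G_{n+1}-G_n)&\le2\langle w-d,j-w\rangle\\
&\le(1-\theta)\|j\|^2+\frac{\|w-d\|^2}{1-\theta}-2\langle w-d,w\rangle\\
&=(1-\theta)\|j\|^2+\frac{\|\theta w-d\|^2}{1-\theta}-(1-\theta)\|w\|^2\\
&\le(1-\theta)\|j\|^2-\frac{1-\theta}{\theta^2}\|d\|^2.
\end{aligned}$$
The last line uses (12) and $\frac1{1-\theta}\le\frac{1-\theta}{\theta^2}$, which holds since $\theta\le\frac12$. Therefore
$$A_{n+1}-A_n\le(1-\theta)\big(\|j\|^2-\theta^{-2}\|d_n\|^2\big).$$
Put $u=t_{n+1}-z_n$. Then $\|j\|^2=\|u+\frac12d_n\|^2\le\frac2{2-\theta}\|u\|^2+\frac1{2\theta}\|d_n\|^2$. Together with (8), this gives
$$M(A_{n+1}-A_n)\le k^2\|u\|^2-\tfrac14\|d_n\|^2\le k^2\|u\|^2-\|x_{n+1}-z_n\|^2. \tag{14}$$

Let $b_n=\beta_n/(1-\beta_n)$. STEP 2 can be written as
$$x_n=t_n+b_nv_n,\qquad v_n=t_n+\varrho_n,\qquad\varrho_n=-\frac{\alpha_n}{b_n}(x_n-x_{n-1})\to0.$$
Write $b=b_{n+1}$. Since $x_{n+1}-z_n=u+bv_{n+1}$, (14) becomes
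$$M(A_{n+1}-A_n)\le-(1-k^2)\|u\|^2-2b\langle u,v_{n+1}\rangle-b^2\|v_{n+1}\|^2. \tag{15}$$
Maximizing the right side over $u$, we also get
$$M(A_{n+1}-A_n)\le\kappa^2b^2\|v_{n+1}\|^2. \tag{16}$$

**Part 3: An energy inequality.** Let $V_n=\|t_n-p\|^2+MA_n/b_n$. By (13),
$$\|t_{n+1}-p\|^2\le\|t_n-p\|^2-A_n+2\langle u,t_{n+1}-p\rangle.$$
Add (15) divided by $b$. The terms containing $u$ are
$$-2\langle u,p+\varrho_{n+1}\rangle-\frac{1-k^2}{b}\|u\|^2\le b(1+\kappa^2)\|p+\varrho_{n+1}\|^2.$$
Also $1/b_{n+1}-1/b_n=1/\beta_{n+1}-1/\beta_n$. By (9) and $M\le\frac23\theta^2$, we have $1-M(1/b_{n+1}-1/b_n)\ge M$ for large $n$. For such $n$,
$$V_{n+1}\le V_n-b_{n+1}\Theta_n,\qquad\Theta_n:=\frac{MA_n}{b_{n+1}}+\|v_{n+1}\|^2-(1+\kappa^2)\|p+\varrho_{n+1}\|^2. \tag{17}$$

**Part 4: Passage to the limit.** Fix $\varepsilon>0$ and let $J=\{n:\Theta_n\le\varepsilon\}$. This set is infinite, because $V_n\ge0$ and $\sum b_n=\infty$.

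Along $J$, the vectors $v_{n+1}$ and $t_{n+1}$ are bounded and $A_n\to0$. By (2) and (8), it follows that $\Phi(y_n)\to\Phi(p)$ and $t_{n+1}-y_n=e_n-b_{n+1}v_{n+1}\to0$ along $J$. The set $\mathbb K$ is weakly closed and $\Phi$ is weakly lower semicontinuous. So all weak cluster points of $\{t_{n+1}\}_{n\in J}$ lie in $\Sigma$, and
$$\liminf_{n\in J}\langle p,t_{n+1}-p\rangle\ge0.$$
Using (16), we obtain along $J$
$$V_{n+1}=\|t_{n+1}\|^2-\|p\|^2-2\langle p,t_{n+1}-p\rangle+\frac{MA_{n+1}}{b_{n+1}}\le\Theta_n+\kappa^2\|p\|^2+o(1).$$
For large $n\notin J$, (17) gives $V_{n+1}\le V_n$. Hence $\limsup V_n\le\kappa^2\|p\|^2+\varepsilon$, and we let $\varepsilon\to0$.

In particular, $\{t_n\}$ is bounded and $A_n=O(\beta_n)$. Thus $x_n-t_n\to0$, $e_n\to0$ and $\Phi(y_n)-\Phi(p)=O(\beta_n)$. All the assertions follow. $\square$

The constant is approached already in the plane, with no constraint and a single kink.

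**Theorem 3.2.** *Let $\theta=\chi_0L\le\mu$, let $\{\beta_n\}$ be nonincreasing, and let $0<q<\kappa(\theta)$. There are a problem satisfying* (C) *and* (h1)–(h4), *with $\mathbb K=\mathbb E=\mathbb R^2$ and $\|p\|=1$, and starting points with the following property. If $\omega_n$ is the midpoint of the segment $\partial_2f(t_n,y_n)$, then, for any admissible $\alpha_n$, Algorithm 1 converges to a solution at distance $q$ from $p$. The same happens for suitable $\omega_n$ arbitrarily close to the compatible subgradients.*

*Proof.* Put $S=(2-\theta)^{-1/2}$ and $C=\sqrt{1-\theta}\,S$. Then $S^2+C^2=1$ and $\theta S^2=k:=\theta/(2-\theta)$. Let $\nu=(S,C)$, $\tau=(C,-S)$ and $\bar x=(q,1)$. Define
$$h(x^1,x^2)=\tfrac L2(x^2-1)^2,\qquad g(x)=\sigma\max\{0,\langle\nu,x-\bar x\rangle\},$$
where $\sigma>0$ will be chosen below. Then $\Sigma=\{(s,1):s\le q\}$ and $p=(0,1)$. By (2), $\chi_n=\chi_0$ for all $n$. We show that the iterates stay on the line $\Gamma=\bar x+\mathbb R\tau$.

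Suppose that $x_i=\bar x+\xi_i\tau$ for $i=n-1,n$. Then
$$t_n=\bar x+\zeta_n\tau-\beta_n\bar x,\qquad\zeta_n:=(1-\beta_n)[\xi_n+\alpha_n(\xi_n-\xi_{n-1})].$$
A direct computation gives $t_n-\chi_0\nabla h(t_n)=\bar x+N_n\nu+\eta_n\tau$, where
$$N_n=\theta SC(\zeta_n-\Xi\beta_n),\qquad\Xi:=\frac q{\theta C}+\frac{1-\theta}{\theta S},\qquad\eta_n=(1-k)\zeta_n+(S-qC-\theta S)\beta_n.$$
Assume for the moment that
$$0\le N_n<\tfrac12\chi_0\sigma\quad\text{and}\quad\theta SC\eta_n\le\chi_0\sigma. \tag{18}$$
Then $y_n=\bar x+\eta_n\tau$. The available subgradients are $\nabla h(t_n)+\lambda\nu$ with $0\le\lambda\le\sigma$, and the compatible one has $\lambda=N_n/\chi_0$. Every larger $\lambda$, including $\sigma/2$, gives $a_n=(N_n-\chi_0\lambda)\nu$ and hence the same half-space
$$\mathbb E_n=\{z:\langle\nu,z-\bar x\rangle\ge0\}.$$
Since $g$ is affine on this half-space, $x_{n+1}$ is the projection of $t_n-\chi_0\nabla h(y_n)-\chi_0\sigma\nu$ onto it. Relative to $\bar x$, this point has $\nu$-coordinate $\theta SC\eta_n-\beta_n(qS+C)-\chi_0\sigma\le0$. So $x_{n+1}\in\Gamma$, and
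$$\xi_{n+1}=\zeta_n+(S-qC)\beta_n-k\eta_n=(1-k')\zeta_n+k'\Xi^*\beta_n, \tag{19}$$
where
$$k'=k(1-k)\in(0,1),\qquad\Xi^*=\frac{S-qC}{k}+\frac{\theta S}{1-k}.$$
The constant $\kappa(\theta)$ enters through the identity
$$\Xi^*-\Xi=\frac1{S(1-k)}-\frac q{kC}=\frac{\kappa(\theta)-q}{kC}>0.$$

It remains to secure (18). Consider the recursion (19), which does not involve $\sigma$, with $\xi_{-1}=\xi_0$. It gives
$$\zeta_{n+1}\ge(1-\beta_{n+1})\big[(1-k')\zeta_n+k'\Xi^*\beta_n-\epsilon_{n+1}\big].$$
If $\zeta_n\ge\Xi\beta_n$, then $\beta_n\ge\beta_{n+1}$ implies
$$\zeta_{n+1}\ge(1-\beta_{n+1})\beta_{n+1}\big[\Xi+k'(\Xi^*-\Xi)-\epsilon_{n+1}/\beta_{n+1}\big].$$
The right side is at least $\Xi\beta_{n+1}$ for $n\ge n_0$, with $n_0$ independent of $\xi_0$. Choose $\xi_0$ so large that $\zeta_n\ge\Xi\beta_n$ for $n\le n_0$, whatever the $\alpha_n$. Then $N_n\ge0$ for all $n$.

Moreover, $\zeta_{n+1}\le(1-k')\zeta_n+k'\Xi^*\beta_n+\epsilon_{n+1}$. So $\zeta_n\to0$, and $N_n,\eta_n$ are bounded independently of the $\alpha_n$. For large $\sigma$, (18) therefore holds for all $n$, and by induction the algorithm follows (19). We conclude that $x_n\to\bar x$, where $\|\bar x-p\|=q$. $\square$

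When $F$ is not a gradient, an incompatible subgradient can prevent convergence to any solution.

**Theorem 3.3.** (i) *Assume* (M) *and, for some $m>0$,*
$$f(y,p)\le-m\|y-p\|^2,\quad\forall y\in\mathbb K. \tag{20}$$
*This holds if $f$ is $m$-strongly pseudomonotone. If $\chi_0<\min\{1/L,2m/L^2\}$, then $x_n\to p$ strongly for every choice of subgradients.*

(ii) *Let $0\le m\le L$ and $\chi_0>2m/L^2$, so that $\Lambda:=(1-2m\chi_0+L^2\chi_0^2)^{1/2}>1$. Suppose that $\sup_n\beta_n<1-1/\Lambda$. For every $\mu\in(0,1)$ there is a monotone problem on $\mathbb K=\mathbb E=\mathbb R^2$, satisfying* (M), (h1)–(h4) *and* (20), *on which a run of Algorithm 1 stays at a positive distance from the unique solution.*

*Proof.* (i) By (7) and (20), $\langle w_n-d_n,y_n-p\rangle\ge\chi_nm\|y_n-p\|^2$. Expanding about $y_n$, we get
$$\|x_{n+1}-p\|^2\le\|t_n-p\|^2-\|w_n\|^2+\|e_n\|^2+2\langle e_n-d_n,y_n-p\rangle-2\chi_nm\|y_n-p\|^2.$$
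By (8), $\|e_n-d_n\|^2\le\chi_n^2L^2\|w_n\|^2-\|e_n\|^2$. Choose $L_1>L$ with $\chi_0L_1\le1$ and $\chi_0L_1^2<2m$. Young's inequality gives
$$2\langle e_n-d_n,y_n-p\rangle\le\frac{L^2}{L_1^2}\|w_n\|^2-\|e_n\|^2+\chi_n^2L_1^2\|y_n-p\|^2.$$
In view of (2), there is $c\in(0,1)$ such that
$$\|x_{n+1}-p\|^2\le\|t_n-p\|^2-c\big(\|w_n\|^2+\|y_n-p\|^2\big)\le(1-\tfrac c2)\|t_n-p\|^2.$$
Together with (3), this implies $x_n\to p$.

(ii) Identify $\mathbb R^2$ with $\mathbb C$, and put
$$Fx=\big(m+i\sqrt{L^2-m^2}\big)x,\qquad g(x)=\sigma\max\{0,|x|-R\}.$$
The bifunction is monotone. Every element of $Fx+\partial g(x)$ has modulus at least $L|x|$, so $\Sigma=\{0\}$, and (20) holds. Choose $R>\sup\epsilon_n$ so large that $\Lambda(1-\beta_n)(R-\epsilon_n)\ge R$ for all $n$. Start from $x_{-1}=x_0=R$. For large $\sigma$, we show by induction that $R\le|x_n|\le2R$ and $\chi_n=\chi_0$.

The point $u=t_n-\chi_0Ft_n$ satisfies $R\le|u|=\Lambda|t_n|\le3\Lambda R$. If $\chi_0\sigma>3\Lambda R$, then $y_n=R\nu$ with $\nu=u/|u|$. Take $\omega_n=Ft_n+\lambda\nu$ with any $\lambda\in((|u|-R)/\chi_0,\sigma]$. Then $\mathbb E_n=\{z:\langle\nu,z\rangle\ge R\}$, so
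$$|x_{n+1}|\ge R,\qquad|e_n|^2\le|x_{n+1}|^2-R^2.$$
Put $\theta=\chi_0L$. Comparing $x_{n+1}$ with $y_n$ in STEP 5 gives
$$\chi_0\sigma(|x_{n+1}|-R)\le\tfrac12|t_n-\chi_0Fy_n-y_n|^2\le\tfrac12(4+\theta)^2R^2.$$
Hence a sufficiently large $\sigma$, independent of $n$, ensures $|x_{n+1}|\le2R$ and $|e_n|\le\mu R/(2+2\theta)$.

Finally, $w_n-d_n\in\chi_0(Fy_n+\partial g(y_n))$, so $(1+\theta)|w_n|\ge\theta R$. It follows that $2\chi_0\Delta_n\le2\theta|w_n||e_n|\le\mu|w_n|^2$, and STEP 6 keeps $\chi_{n+1}=\chi_0$. $\square$

In both counterexamples the half-space depends only on the direction of $a_n$, however small $a_n$ is. The following variant also takes its size into account. For ordinary variational inequalities, its second step is Tseng's [14].

**Algorithm 2.** In Algorithm 1, replace STEP 5 by the unconstrained problem
$$x_{n+1}=\arg\min_{y\in\mathbb E}\big\{\chi_nf(y_n,y)+\langle a_n,y\rangle+\tfrac12\|t_n-y\|^2\big\}.$$

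**Theorem 3.4.** *Assume* (h1)–(h4). *If $\delta_n:=\operatorname{dist}(a_n,N_{\mathbb K}(y_n))=o(\beta_n)$, then Algorithm 2 converges strongly to $p$, for every $\chi_0>0$.*

*Proof.* Relations (2)–(4) remain valid. For $v\in\mathbb K$, the optimality of $x_{n+1}$ and the subgradient inequality for $\omega_n$ give
$$\chi_n[f(y_n,v)-f(y_n,x_{n+1})]\ge\langle t_n-x_{n+1}-a_n,v-x_{n+1}\rangle,$$
$$\chi_n[f(t_n,x_{n+1})-f(t_n,y_n)]\ge\langle w_n-a_n,e_n\rangle.$$
Their sum is (6) with the extra term $2\langle a_n,v-y_n\rangle\le2\delta_n\|y_n-v\|$ on the right.

Put $B_n=\|w_n\|^2+\|e_n\|^2$. STEP 6 gives $2\chi_{n+1}\Delta_n\le\mu B_n$, and $\chi_n/\chi_{n+1}\to1$ by (2). So there is $c\in(0,1)$ such that, for large $n$ and all $v\in\mathbb K$,
$$\|x_{n+1}-v\|^2\le\|t_n-v\|^2-2cB_n+2\chi_nf(y_n,v)+2\delta_n\|y_n-v\|. \tag{21}$$
Take $v=p$. By (h1) and $2\delta_n\|w_n\|\le cB_n+\delta_n^2/c$,
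$$\|x_{n+1}-p\|^2\le(\|t_n-p\|+\delta_n/c)^2-cB_n.$$
By (3), $\{x_n\}$ and $\{t_n\}$ are bounded. By (4),
$$\|x_{n+1}-p\|^2\le(1-\beta_n)\|x_n-p\|^2+\beta_n\eta_n,\qquad\eta_n=2\langle p,p-t_n\rangle-\frac{cB_n}{\beta_n}+o(1).$$

Suppose that $\eta_n\ge\varepsilon>0$ along a subsequence. Along it $B_n\to0$, and we may assume that $t_n$ and $y_n$ converge weakly to some $\hat x\in\mathbb K$. Then (21) gives $\liminf f(y_n,v)\ge0$ for each $v\in\mathbb K$, so $\hat x\in\Sigma$ by (h3). But then $\varepsilon\le2\langle p,p-\hat x\rangle\le0$, a contradiction. Hence $\limsup\eta_n\le0$, and Lemma 2.3 applies. $\square$

By Theorem 3.2, no positive sequence of tolerances gives the corresponding statement for Algorithm 1.

## 4. Theoretical application

We now consider piecewise linear costs. Let
$$g=g_0+\max_{1\le i\le N}\ell_i, \tag{22}$$
where $g_0$ is convex and differentiable and the $\ell_i$ are continuous affine functions. Let $I(x)$ be the set of indices attaining the maximum at $x$, and put
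$$\rho=\inf\{\|x-p\|:x\in\Sigma,\ I(x)\not\subset I(p)\}\in(0,+\infty].$$
This number is positive because pieces inactive at $p$ remain inactive nearby.

**Corollary 4.1.** *Assume* (C), (9) *and* (22). *If $\kappa(\theta)\|p\|<\rho$, then Algorithm 1 converges strongly to $p$ for every choice of subgradients.*

*Proof.* We claim that $I(y_n)\subset I(p)$ for large $n$. Otherwise some $i\notin I(p)$ is active along a subsequence with $y_n\rightharpoonup\hat x$. The $\ell_j$ are weakly continuous, so $i\in I(\hat x)$. Theorem 3.1 gives $\hat x\in\Sigma$ and $\|\hat x-p\|\le\kappa(\theta)\|p\|<\rho$, a contradiction.

If $I(y_n)\subset I(p)$, the number $\langle\nabla\ell_i,p-y_n\rangle=\ell_i(p)-\ell_i(y_n)$ is the same for all $i\in I(y_n)$. Since
$$\partial g(y_n)=\nabla g_0(y_n)+\operatorname{conv}\{\nabla\ell_i:i\in I(y_n)\},$$
the value $\langle a_n,p-y_n\rangle$ does not depend on $\omega_n$. It is nonpositive for a compatible subgradient. Thus $p\in\mathbb E_n$ for large $n$.

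Now (6), with $f(y_n,p)\le0$ and $\|d_n\|\le\|w_n\|$, gives $\|x_{n+1}-p\|\le\|t_n-p\|$. By Theorem 3.1, $\{t_n\}$ is bounded and $\limsup\langle p,p-t_n\rangle\le0$. The result follows from (4) and Lemma 2.3. $\square$

The example of Theorem 3.2 has $\rho=q$. So, in the range of that theorem, $\kappa(\theta)$ cannot be replaced by a smaller constant in Corollary 4.1 either.

Next we add a nonsmooth cost to the Nash–Cournot bifunction used as a test problem in [5, 9].

**Corollary 4.2.** *Let $\mathbb K\subset\mathbb R^N$ be compact and convex, and let*
$$f(x,y)=\langle Px+Qy+c,y-x\rangle+\lambda(\|y\|_1-\|x\|_1),$$
*where $\lambda>0$, and $Q$ and $P-Q\ne0$ are symmetric positive semidefinite. Assume* (9) *with $L=\|P-Q\|$. If the solution is unique, or $p=0$, or*
$$\kappa(\theta)\|p\|<\min\{|p_i|:p_i\ne0\},$$
*then $x_n\to p$ for every choice of subgradients.*

*Proof.* Condition (C) holds with $h(x)=\frac12\langle(P-Q)x,x\rangle+\langle c,x\rangle$ and $g(x)=\langle Qx,x\rangle+\lambda\max_{s\in\{-1,1\}^N}\langle s,x\rangle$. We have $I(x)\subset I(p)$ whenever $x_ip_i>0$ for all $i$ with $p_i\ne0$. Hence $\rho\ge\min\{|p_i|:p_i\ne0\}$. If $\Sigma=\{p\}$ or $p=0$, then $\rho=+\infty$. Apply Corollary 4.1. $\square$

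## 5. Numerical illustrations

The values below come from the formulas above, not from computer experiments. We use the parameters of [9]: $\chi_0=0.01$, $\mu=0.4$ and $\beta_n=1/(20(n+2))$.

**Example 5.1.** Here $\gamma=20$, so Theorems 3.1 and 3.2 both apply when $L\le100/\sqrt{21}\approx21.8$. The table gives the exact supremum of $\limsup\|x_n-p\|/\|p\|$ over problems of type (C) with $p\ne0$, starting points and subgradients.

| $L$ | 2 | 10 | 20 |
|---|---|---|---|
| $\kappa(\chi_0L)$, rounded | 0.0101 | 0.0527 | 0.1118 |

**Example 5.2.** Take $m=0$ and $L=25$ in Theorem 3.3(ii). Then $1-1/\Lambda\approx0.0299>1/40=\sup\beta_n$. With these parameters, Algorithm 1 can therefore stay away from the unique solution of a monotone planar problem, although $\chi_0L=0.25<\mu$.

## Conclusion

With arbitrary subgradients, the scheme of [9] still solves convex composite problems under (9), but it selects the minimum-norm solution only up to the relative error $\theta/(2\sqrt{1-\theta})$. For strongly pseudomonotone mixed variational inequalities with $2m\le L$, its safe range of initial steps shrinks to that of the projection method. Algorithm 2 converges under (h1)–(h4) with subgradients that are compatible up to $o(\beta_n)$.

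We have not determined the worst selection error outside the common range of Theorems 3.1 and 3.2, nor the behaviour at $\chi_0=2m/L^2$. Our positive results for arbitrary subgradients cover only bifunctions of type (M).
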